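# A temperature-independent lower bound on learning curves for the inverse Ising problem with invariant random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the learning curves of Bachschmid-Romano and Opper can be lowered if one may choose both the estimator and the conditions under which equilibrium data are recorded. For $N$ spins we allow $o(N)$ conditions, fixed in advance. Each may have arbitrary fields, bounded spins of any type and additional known interactions, at temperatures bounded away from zero. For Sherrington–Kirkpatrick couplings and $\alpha N$ independent samples, we prove that every estimator has reconstruction error at least $4/(\alpha+33/4)$ as $N\to\infty$. The coefficient $4$ is sharp as $\alpha\to\infty$: the zero-field Ising model attains it at its critical temperature, and at no other. For orthogonally invariant couplings without outliers, the corresponding coefficient is an explicit functional of the limiting spectrum. It is also sharp for Ising spins with Wishart couplings. The main tool is an infrared bound that holds in every phase.

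## 1. Introduction

Ising models are widely fitted to neural, genetic and sequence data [3]. Bachschmid-Romano and Opper [1], and independently Berg [2], used the replica method to compute the typical error of such fits for dense networks of $N$ spins observed $M=\alpha N$ times. They treated local estimators, zero fields and paramagnetic data. For the Sherrington–Kirkpatrick (SK) model at inverse temperature $\beta<1$, the best learning curve found in [1] is

$$
\varepsilon_{\rm opt}=\frac{(\beta+1/\beta)^2}{\alpha-1+(\beta+1/\beta)^2}. \tag{1}
$$

For $\alpha>1$ it improves on cooling and reaches $4/(\alpha+3)$ at $\beta=1$, where the calculation ends. One might hope to do better with a non-local estimator, with data from the spin glass phase, or by perturbing the system.

These possibilities have been debated. The divergence of the Fisher information suggests that critical data are the most informative [4], and simulations find small errors near transitions [5, 7]. For ferromagnets it has been argued that this has little to do with criticality itself [6]. Suitable external fields can greatly reduce the sample size needed for strongly coupled networks [8], and the SK model remains learnable in polynomial time at low temperature [9].

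Known lower bounds do not decide the matter. Worst-case bounds [10, 11] do not give sharp constants for a random ensemble. The van Trees inequality [12], applied to each SK coupling, gives $\varepsilon\ge 1/(1+\alpha\beta^2)$. This is asymptotically four times smaller than (1) at $\beta=1$, and it vanishes as $\beta\to\infty$.

We prove that the end point of (1) is a barrier. Suppose the data come from $o(N)$ equilibrium conditions, fixed in advance, with $\beta|\sigma|^2/N$ bounded. Then for SK couplings every estimator satisfies

$$
\liminf_{N\to\infty}\varepsilon_N\ \ge\ \frac{4}{\alpha+33/4}. \tag{2}
$$

Relative to the prediction (1) at $\beta=1$, all these freedoms together save at most $5.25N$ samples, however small the fixed target error. We prove a corresponding bound for orthogonally invariant teachers without outliers, and show that its leading coefficient is sharp for both ensembles studied in [1].

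Section 2 defines the scenario. Section 3 derives a Ward identity, which yields an infrared bound in Section 4 and an information inequality in Section 5. Section 6 combines them into the lower bound. Section 7 gives matching estimators, and Section 8 locates the optimal temperature of the SK model. Section 9 shows that the number of conditions must be restricted, and Section 10 contains a discussion. The longer calculations are in the appendices.

## 2. Teacher–student scenario

The teacher is $J=O\Lambda O^\top$, where $O$ is Haar orthogonal and independent of the diagonal matrix $\Lambda$. We assume throughout that:

- the empirical law of the eigenvalues converges in probability to a compactly supported law $\mu$;
- the largest distance from an eigenvalue to $\operatorname{supp}\mu$ tends to zero in probability;
- $\sup_N\mathbb E\|J\|^4<\infty$.

Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ will denote the Frobenius norm. Let $\lambda_+=\max\operatorname{supp}\mu$, let $\bar\lambda$ be the mean of $\mu$, and let $G(z)=\int(z-\lambda)^{-1}d\mu$.

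The *SK teacher* is a GOE matrix with off-diagonal variance $1/N$, for which $\lambda_+=2$. The *Wishart teacher* is $J=\xi\xi^\top/N$, with $\xi$ a standard Gaussian $N\times\lfloor\gamma N\rfloor$ matrix, for which $\lambda_+=(1+\sqrt\gamma)^2$.

A *setting* is a probability measure $\nu$ on the ball $\{s\in\mathbb R^N:|s|^2\le bN\}$. It may depend on $N$ but not on $J$, and $b$ is an arbitrary constant. The setting produces samples from

$$
P(ds\,|\,J)=Z^{-1}e^{s^\top Js/2}\,\nu(ds). \tag{3}
$$

The zero-field Ising model has $s=\sqrt\beta\,\sigma$ with $\nu$ uniform on $\sigma\in\{\pm1\}^N$. Other choices of $\nu$ describe external fields, clamped spins, continuous spins and known interactions of any order.

A *design* is a deterministic list of $K=o(N)$ settings with a common $b$, together with the number of samples drawn from each. The samples are independent given $J$, and their total number $M$ satisfies $M/N\to\alpha\in(0,\infty)$. We write $\langle\cdot\rangle_j$ for the average (3) in setting $j$.

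An estimator $\hat J$ is any measurable function of the data. Its error is that of [1], averaged over sites:

$$
\varepsilon_N=\frac1N\,\mathbb E\sum_{i\ne j}(\hat J_{ij}-J_{ij})^2 .
$$

A single setting has *coefficient* $c$ if both $\alpha\liminf_N\inf_{\hat J}\varepsilon_N$ and $\alpha\limsup_N\inf_{\hat J}\varepsilon_N$ tend to $c$ as $\alpha\to\infty$. Our results are expressed through

$$
c(\omega)=\iint_{\lambda\ne\lambda'}(\omega-\lambda)(\omega-\lambda')\,\mu(d\lambda)\mu(d\lambda'),\qquad \omega\ge\lambda_+ . \tag{4}
$$

If $\mu$ has no atoms, then $c(\omega)=(\omega-\bar\lambda)^2$.

## 3. Rotations of the teacher

For the lower bounds we make three reductions.

1. We discard an event of vanishing probability that depends only on $\Lambda$, so that the two spectral convergences hold uniformly.
2. We reveal $\Lambda$ to the student and set $\hat J_{ii}=N^{-1}\operatorname{Tr}\Lambda$. Since $\operatorname{Var}(J_{ii}|\Lambda)=O(1/N)$, the error equals $N^{-1}\mathbb E\|\hat J-J\|_F^2$ up to $O(1/N)$. Projection onto the symmetric matrices of norm at most $\|\Lambda\|$ does not increase this quantity. So we take $\hat J$ symmetric and bounded.
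3. We assume that all settings supply equally many samples. If they do not, split their samples into groups of size $\lceil\sqrt{N/K}\rceil$, fill up the incomplete groups, and call each group a setting. This adds $o(N)$ samples and keeps $K=o(N)$.

Choose integers $L\to\infty$ with $KL^2=o(N)$. Round the eigenvalues down to multiples of $1/L$, obtaining $\tilde J=O\tilde\Lambda O^\top$. Then $\|J-\tilde J\|\le1/L$, and $\tilde J$ has $O(L)$ distinct eigenvalues.

Draw *auxiliary samples* $r^1,\dots,r^{KL}$, independent of each other and of the data given $J$. They are drawn in $L$ sweeps, each of which visits every setting once. Let $\mathcal U_t$ be the smallest $\tilde J$-invariant subspace containing $r^1,\dots,r^t$. These spaces increase with $t$ and have dimension $O(KL^2)=o(N)$.

Fix $t$. The space $O^\top\mathcal U_t$ is determined by $\Lambda$ and the vectors $O^\top r^a$, $a\le t$. As a measurable function of these variables, choose an orthonormal basis $(\tilde v_k)$ of its orthogonal complement, with $\tilde\Lambda\tilde v_k=\lambda_k\tilde v_k$. Put $v_k=O\tilde v_k$, and write $s_k=v_k\cdot s$ for any vector $s$.

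For $k\ne l$, and with all samples held fixed, consider

$$
O\mapsto O\exp\big[\theta(\tilde v_l\tilde v_k^\top-\tilde v_k\tilde v_l^\top)\big].
$$

This map leaves the vectors $O^\top r^a$, $a\le t$, unchanged. Conditionally on those vectors, Haar measure is uniform on a coset of their stabiliser. Hence the map preserves Haar measure. Its derivative $D_{kl}$ at $\theta=0$ satisfies $D_{kl}v_k=v_l$, $D_{kl}v_l=-v_k$ and

$$
X_{kl}(s):=D_{kl}\big(\tfrac12s^\top Js\big)=s_l\,(v_k\cdot Js)-s_k\,(v_l\cdot Js). \tag{5}
$$

In particular, $X_{kl}(r^a)=0$ for $a\le t$.

Let $s^1,\dots,s^n$ be further samples. Let $\Phi$ be a bounded function of the teacher and these $t+n$ samples, with bounded derivative along the rotation. Differentiating the Haar integral of $\Phi$ times the likelihood gives the *Ward identity*

$$
\mathbb E[D_{kl}\Phi]=-\mathbb E[\Phi S_{kl}],\qquad
S_{kl}=\sum_{a\le n}\big(X_{kl}(s^a)-\langle X_{kl}\rangle_{j(s^a)}\big)-\sum_{a\le t}\langle X_{kl}\rangle_{j(r^a)}, \tag{6}
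$$

where $j(\cdot)$ is the setting of a sample. The $\lambda_k$ are constant along the rotation.

## 4. Ward identity I: an infrared bound

At low temperature, a sample can put large weight on every part of the spectrum of $J$. We show that the excess is captured by the auxiliary samples. Take the basis at $t=KL$ and a fresh sample $s$ from a uniformly chosen setting, and define

$$
\rho_N=\frac1N\sum_k s_k^2\,\delta_{\lambda_k}.
$$

These random measures have mass at most $b$ and live on a fixed compact interval. They therefore have subsequential limits in law, all supported on $\operatorname{supp}\mu$.

**Lemma 1.** *Every such limit $\rho$ satisfies, almost surely,*

$$
(\lambda_+-\lambda)\,\rho(d\lambda)\le\mu(d\lambda). \tag{7}
$$

*Proof.* Fix a compact interval $F$, a number $d>0$ with $\max F+d<\lambda_+$, and a number $p>\mu(F)$. Put $F'=[\max F+d,\infty)$ and $\phi(x)=(xd-p)_+^2$. In this proof, $\lesssim$ hides factors depending only on $b,\mu,F,d,p$.

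Let $t$ belong to sweep $\ell$. Use the basis of $\mathcal U_{t-1}^\perp$, and regard $s=r^t$ as the one further sample in (6). Define

$$
y_t=\sum_{\lambda_l\in F}s_lv_l,\qquad y_t'=\sum_{\lambda_k\in F'}s_kv_k,\qquad m_t=\frac{|y_t|^2}N,\qquad m_t'=\frac{|y_t'|^2}N .
$$

Let $Np_t$ and $Np_t'$ be the numbers of terms in the two sums. For large $N$ we have $p_t\le p$. Also $p_t'$ is bounded below by a positive constant, because $F'$ is a neighbourhood of $\lambda_+$ and only $o(N)$ dimensions have been removed.

For $\lambda_k\in F'$ and $\lambda_l\in F$, take $\Phi=s_ks_l\,\phi(m_t)$. Then

$$
D_{kl}\Phi=(s_l^2-s_k^2)\,\phi(m_t)-2N^{-1}s_k^2s_l^2\,\phi'(m_t).
$$

Summing (6) over these pairs and dividing by $N^2$ gives

$$
\mathbb E\Big[\phi(m_t)\big(p_t'm_t-p_tm_t'+Y_t(s)\big)\Big]
=\mathbb E\Big[\phi(m_t)\sum_{a\le t}\langle Y_t\rangle_{j(r^a)}\Big]+O(1/N), \tag{8}
$$

where the brackets average over the argument $x$ of

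$$
Y_t(x)=N^{-2}\big[(y_t\cdot x)(y_t'\cdot Jx)-(y_t'\cdot x)(y_t\cdot Jx)\big].
$$

Replacing $J$ by $\tilde J$ shows that $Y_t(s)\ge d\,m_tm_t'-O(1/L)$. Wherever $\phi(m_t)\neq0$ we have $d\,m_t\ge p_t$, so this term compensates $-p_tm_t'$. Each setting occurs at most $\ell$ times on the right of (8). Therefore

$$
\mathbb E[m_t\phi(m_t)]\lesssim \ell\sum_{j=1}^K\mathbb E\langle|Y_t|\rangle_j+\frac1L . \tag{9}
$$

Let $Q_\ell$ be the projection onto $\mathcal U_{K\ell}\ominus\mathcal U_{K(\ell-1)}$. It commutes with $\tilde J$. The vectors $y_t,y_t'$ lie in $\mathcal U_t\ominus\mathcal U_{t-1}$, and these spaces are mutually orthogonal. By the Cauchy–Schwarz and Bessel inequalities, for $|x|^2\le bN$,

$$
\sum_{t\text{ in sweep }\ell}|Y_t(x)|\le\frac{2b}N\,|Q_\ell x|\,|Q_\ell Jx|\lesssim\frac{|Q_\ell x|^2}N+\frac1{L^2}.
$$

Put $\Delta_\ell=(KN)^{-1}\sum_j\mathbb E\langle|Q_\ell x|^2\rangle_j$. Averaging (9) over the sweep yields

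$$
\frac1K\sum_{t\text{ in sweep }\ell}\mathbb E[m_t\phi(m_t)]\lesssim\ell\Delta_\ell+\frac1L. \tag{10}
$$

The $Q_\ell$ are mutually orthogonal, so $\sum_{\ell\le L}\Delta_\ell\le b$. Since $\sum_{\ell\le L}1/\ell\ge\ln L$, some sweep has $\ell\Delta_\ell\le b/\ln L$. For that sweep, (10) tends to zero.

Replacing $r^t$ by a fresh sample from the same setting does not change the law of $m_t$. Enlarging $\mathcal U_{t-1}$ to $\mathcal U_{KL}$ can then only decrease $m_t$, since both spaces are $\tilde J$-invariant. As $x\phi(x)$ is nondecreasing, we obtain $\mathbb E[\rho_N(F)\phi(\rho_N(F))]\to0$.

Thus $\rho(\operatorname{int}F)\le p/d$ almost surely. Letting $p$, $d$ and the end points of $F$ range over the rationals gives $(\lambda_+-\max F)\rho(F)\le\mu(F)$ for all compact intervals below $\lambda_+$. Fine partitions whose end points avoid the atoms of $\mu$ now give (7). ∎

## 5. Ward identity II: an information inequality

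Fix $\omega\ge\lambda_+$ and $\eta>0$. Write $a=\omega-\lambda$ and $a'=\omega-\lambda'$, and set

$$
\chi=\frac{(\lambda-\lambda')^2}{(\lambda-\lambda')^2+\eta^2},\qquad
\kappa(\lambda,\lambda')=\frac{aa'\,(\lambda-\lambda')}{(\lambda-\lambda')^2+\eta^2},
$$

$$
c_\eta=\iint aa'\chi\,d\mu\,d\mu,\qquad B_\eta=4\int\Big(\int\kappa(\lambda,\lambda')\,\mu(d\lambda')\Big)^2\mu(d\lambda).
$$

Then $B_\eta<\infty$, and $c_\eta\uparrow c(\omega)$ as $\eta\downarrow0$.

**Lemma 2.** *Along any subsequence on which $\varepsilon_N\to\varepsilon$ and $\rho_N\to\rho$ in law,*

$$
c_\eta^2\le\varepsilon\,\Big[\alpha\,\mathbb E\iint a^2a'^2\chi\,d\rho\,d\rho+B_\eta\Big]. \tag{11}
$$

*Proof.* Use (6) with $t=KL$, with the $M$ data as the further samples, and with $\Phi=\kappa_{kl}\,v_k\cdot\hat Jv_l$, where $\kappa_{kl}=\kappa(\lambda_k,\lambda_l)$. The matrix $\hat J$ is constant along the rotation. With $\Xi_{kl}=v_k\cdot(\hat J-\tilde J)v_l$, we have $\Phi=\kappa_{kl}\Xi_{kl}$ and

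$$
D_{kl}\Phi=\kappa_{kl}\,(\lambda_l-\lambda_k+\Xi_{ll}-\Xi_{kk}).
$$

Summing over $k\ne l$ and using the antisymmetry of $\kappa$, we find

$$
\mathbb E\sum_{k\ne l}\kappa_{kl}(\lambda_k-\lambda_l)
=\mathbb E\sum_{k\ne l}\Xi_{kl}\,\kappa_{kl}S_{kl}-2\,\mathbb E\sum_k\Xi_{kk}\sum_l\kappa_{kl}.
$$

The left side is $N^2(c_\eta+o(1))$, and $\mathbb E\sum_{k,l}\Xi_{kl}^2\le N(\varepsilon+o(1))$. The Cauchy–Schwarz inequality gives

$$
(c_\eta+o(1))^2\le(\varepsilon+o(1))\Big[N^{-3}\,\mathbb E\sum_{k\neq l}\kappa_{kl}^2S_{kl}^2+B_\eta+o(1)\Big].
$$

Given the teacher and the auxiliary samples, the conditional mean of $S_{kl}^2$ is at most

$$
\frac MK\sum_j\langle X_{kl}^2\rangle_j+\Big(L\sum_j\langle X_{kl}\rangle_j\Big)^2. \tag{12}
$$

By (5),

$$
\sum_{k,l}\big(X_{kl}(s)-(\lambda_k-\lambda_l)s_ks_l\big)^2\le4b^2N^2/L^2 .
$$

So the first term of (12) contributes $\alpha\,\mathbb E\iint a^2a'^2\chi^2\,d\rho\,d\rho$ in the limit, and $\chi^2\le\chi$.

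For the second term, let

$$
\mathcal W=\sum_{t\le KL}\big(\langle ss^\top\rangle_{j(r^t)}-r^t(r^t)^\top\big),\qquad\text{so that}\quad \mathbb E\|\mathcal W\|_F^2\le KL\,b^2N^2. \tag{13}
$$

Since $X_{kl}$ vanishes on the auxiliary samples, $L\sum_j\langle X_{kl}\rangle_j=v_k\cdot(J\mathcal W-\mathcal WJ)v_l$. The second term therefore contributes $O(KL/N)=o(1)$. ∎

## 6. The lower bound

The choice $\omega=\lambda_+$ removes all dependence on the design.

**Theorem 1.** *For a teacher as in Section 2, there is a function $\underline\varepsilon(\alpha)$, depending only on $\mu$, such that every design and every estimator satisfy*

$$
\liminf_{N\to\infty}\varepsilon_N\ge\underline\varepsilon(\alpha),\qquad\text{and}\qquad\lim_{\alpha\to\infty}\alpha\,\underline\varepsilon(\alpha)=c(\lambda_+).
$$

*For the SK teacher one can take $\underline\varepsilon(\alpha)=4/(\alpha+33/4)$.*

*Proof.* We may assume $c(\lambda_+)>0$. Take a subsequence that attains the lower limit and on which $\rho_N$ converges. With $\omega=\lambda_+$, Lemma 1 gives $a^2\rho\le a\mu$. The double integral in (11) is thus at most $c_\eta$, and

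$$
\varepsilon\ge\sup_{\eta>0}\frac{c_\eta^2}{\alpha c_\eta+B_\eta}. \tag{14}
$$

The right side, multiplied by $\alpha$, tends to $\sup_\eta c_\eta=c(\lambda_+)$.

For the semicircle law, $c(2)=4$. With $z=\lambda+i\eta$,

$$
2\int\kappa(\lambda,\lambda')\,\mu(d\lambda')=2(2-\lambda)\operatorname{Re}\big[1+(2-z)G(z)\big].
$$

We have $|G|\le1$, and $\operatorname{Re}G(z)\to\lambda/2$ on $[-2,2]$ as $\eta\downarrow0$. So this expression converges boundedly to $\lambda^3-4\lambda^2+2\lambda+4$. The second, fourth and sixth moments of $\mu$ are $1,2,5$, which gives $B_\eta\to33$. Hence $\varepsilon\ge16/(4\alpha+33)$. ∎

## 7. Spectral estimators

We now show that the coefficient $c(\lambda_+)$ is sharp. Consider a single setting, and put $\Sigma=\langle ss^\top\rangle$. Let $\omega\ge\lambda_+$ be such that $u(\lambda)=1/(\omega-\lambda)$ is $\mu$-integrable. We call the setting *paramagnetic with parameter $\omega$* if, in probability,

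$$
N^{-1}\big\|[(\omega-J)\Sigma-I]\,(I+\Sigma)^{-1}\big\|_F^2\to0, \tag{15}
$$

$$
N^{-1}s^\top\psi(J)\,s\to\int\psi\,u\,d\mu\quad\text{for every bounded continuous }\psi. \tag{16}
$$

Condition (15) is a weak form of the TAP relation used in [1].

**Proposition 3.** *Suppose that $\mu$ has at most finitely many atoms, each isolated in its support. Then a paramagnetic setting with parameter $\omega$ has coefficient $c(\omega)$. The coefficient is attained by $\hat J=f(\hat\Sigma)$, where $\hat\Sigma=M^{-1}\sum_as^a(s^a)^\top$ and $f$ is a fixed scalar function.*

For the lower bound, note that $\int\psi\,d\rho_N\le N^{-1}s^\top\psi(\tilde J)s$ when $\psi\ge0$. So (16) gives $\rho\le u\mu$, and Lemma 2 yields (14) with $\omega$ in place of $\lambda_+$. The upper bound is proved in Appendix A. For the SK teacher, $f(\hat\Sigma)$ can be taken to be the mean field estimator $\omega-\hat\Sigma^{-1}$, cut off at small eigenvalues of $\hat\Sigma$.

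**Theorem 2.** *Each of the following settings has coefficient $c(\omega)$.*

1. *The zero-field Ising model with the SK teacher and $0<\beta\le1$, where $\omega=\beta+1/\beta$.*
2. *The zero-field Ising model with the Wishart teacher and $0<\beta<1/(1+\sqrt\gamma)$, where $\omega=1/\beta+\gamma/(1-\beta)$.*
3. *For any teacher with $\mu$ as in Proposition 3 and any $\omega>\lambda_+$, the Gaussian spins $\nu(ds)\propto e^{-\omega|s|^2/2}ds$, restricted to a ball with $b>G(\omega)$.*

*In each family, the infimum of the coefficients is $c(\lambda_+)$.*

*Proof.* In case 3, with probability tending to one, (3) is the Gaussian law with covariance $(\omega-J)^{-1}$, conditioned on an event whose complement has exponentially small probability. This gives (15) and (16). Cases 1 and 2 are verified in Appendix B. In each family the infimum of $\omega$ is $\lambda_+$, and (4) is continuous and nondecreasing in $\omega$. ∎

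In cases 1 and 2, the optimal local coefficient of [1] equals $(\omega-\bar\lambda)^2$. It is therefore optimal among all estimators for the SK teacher, and for the Wishart teacher with $\gamma\ge1$. For $\gamma<1$, the atom at zero lowers the optimum to $(\omega-\gamma)^2-(1-\gamma)^2\omega^2$. At the parameters of Table 1 of [1], the values are as follows.

| Teacher | Local optimum of [1], $\beta=0.6$ | All estimators, $\beta=0.6$ | All estimators and designs |
|---|---|---|---|
| SK | 5.14 | 5.14 | 4 |
| Wishart, $\gamma=0.15$ | 3.58 | 0.57 | 0.47 |

## 8. The optimal temperature

The critical SK model has coefficient $4$ by Theorem 2. It remains to exclude a tie in the spin glass phase. Let $R=\sigma^1\cdot\sigma^2/N$ be the overlap of two samples, and let $q_2(\beta)=\lim_N\mathbb E\langle R^2\rangle$. Define

$$
\delta(\beta)=1-\beta\quad(\beta\le1),\qquad
\delta(\beta)=1-\frac{1-q_2(\beta)}{1-(1-1/\beta)^2}\quad(\beta>1).
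$$

Appendix C shows that $\delta$ is bounded below by a positive constant outside any neighbourhood of $\beta=1$.

**Theorem 3.** *For the zero-field Ising model with the SK teacher, at any fixed $\beta>0$ and $\alpha>0$, every estimator satisfies*

$$
\liminf_{N\to\infty}\varepsilon_N\ge\frac{16}{\big(4-2\delta(\beta)^5\big)\,\alpha+33}. \tag{17}
$$

*Consequently, for any neighbourhood of $1$ and all sufficiently large $\alpha$, the optimal error in the limit $N\to\infty$ is strictly smaller at $\beta=1$ than at every fixed $\beta$ outside that neighbourhood.*

*Proof.* Here $K=1$. Take a subsequence as in Theorem 1, and put $g=\rho([-2,2))$.

The measure $\mu/(2-\lambda)$ has mass one and density at most $1/(\pi\sqrt{2-\lambda})$. By Lemma 1, its difference with $\rho$ on $[-2,2)$ is a positive measure of mass $1-g$, obeying the same density bound. The integral of $(2-\lambda)^2$ against such a measure is smallest when the mass is packed next to $2$. It is therefore at least $(\pi/2)^4(1-g)^5/5\ge(1-g)^5$. Thus

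$$
\int(2-\lambda)^2d\rho\le2-(1-g)^5,\qquad 
\mathbb E\Big(\int(2-\lambda)^2d\rho\Big)^2\le4-2(1-\mathbb Eg)^5,
$$

where the second bound uses Jensen's inequality. By (11) with $\omega=2$ and $\eta\downarrow0$, it suffices to show that $\mathbb Eg\le1-\delta(\beta)$. For $\beta\le1$ this holds because $\rho$ has mass at most $\beta$.

Let $\beta>1$, and let $P$ be the projection onto $\mathcal U_L$. By (13), two fresh samples satisfy

$$
\mathbb E\big\langle(s^1\cdot(I-P)s^2)^2\big\rangle=\mathbb E\|(I-P)\Sigma(I-P)\|_F^2\le L^{-2}\,\mathbb E\|\mathcal W\|_F^2=o(N^2).
$$

Hence $R$ differs from $Ps^1\cdot Ps^2/(\beta N)$ by a term that vanishes in $L^2$. Moreover, $|Ps|^2/(\beta N)=1-\rho_N(\mathbb R)/\beta$. The Cauchy–Schwarz inequality gives

$$
q_2\le\mathbb E\big(1-\rho(\mathbb R)/\beta\big)^2\le\mathbb E(1-g/\beta)^2\le1-\big(1-(1-1/\beta)^2\big)\,\mathbb Eg .
$$

The last step uses convexity and $0\le g\le1$. This proves (17). The final assertion follows by comparison with Theorem 2 at $\beta=1$. ∎

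## 9. Extensively many settings

Theorem 1 fails if $K=N$ is allowed. Take the SK teacher and an integer $\alpha$. Draw $\alpha$ samples from each of the settings

$$
\nu_j(ds)\propto\exp\big(-\tfrac32|s|^2+h\sqrt N\,\mathbf e_j\cdot s\big)\,ds,\qquad j=1,\dots,N,
$$

where the $\mathbf e_j$ are the coordinate vectors. Restrict these measures to a ball with $b=b(h)$ large.

With probability tending to one, $\Sigma_0=(3-J)^{-1}$ has spectrum in $[2/11,2]$. Up to an exponentially small error in total variation, the samples are then Gaussian with mean $h\sqrt N\,\Sigma_0\mathbf e_j$ and covariance $\Sigma_0$. The sample means estimate $\Sigma_0$ with mean squared Frobenius error at most $2N/(h^2\alpha)$.

Symmetrise this estimate, clip its spectrum to $[2/11,2]$, and apply $x\mapsto3-1/x$. These operations are Lipschitz in the Frobenius norm, so $\limsup_N\varepsilon_N=O(1/(h^2\alpha))$. For large $h$ this lies below (2).

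## 10. Discussion and outlook

For the designs considered here, the coefficient of the learning curve is limited by the spectrum of the teacher alone. Cooling enlarges the rescaled samples $s$, but beyond the level set by (7) they only repeat $o(N)$ directions. These directions carry too little information to affect the error on order $N^2$ couplings.

Several ingredients have precedents.

- The profile $1/(\lambda_+-\lambda)$ is that of the spherical spin glass [18]. Inequality (7) is in the spirit of Plefka's stability condition [19], and we named it after the lattice bound of [15].
- Integration by parts along a symmetry goes back to Bogoliubov-type inequalities [14]. Lemma 2 is a van Trees inequality on a group, as in [13].
- The auxiliary samples play the role of pinning [16]. Conditioning a Haar matrix on its action on a few vectors is standard; see [17].
- Estimators $f(\hat\Sigma)$ are the usual nonlinear shrinkage estimators [22].
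- For the SK model with $\beta<1$, stronger forms of (15) were proved in [20, 21].

To our knowledge, Lemma 1 for arbitrary settings and the resulting Theorems 1 and 3 are new.

Our bounds are sharp to leading order in $1/\alpha$. We have not determined the best shift in (2), the best temperature at finite $\alpha$, or the exact coefficient in the spin glass phase. Adaptive designs and temperatures that vanish with $N$ are not covered. It would also be interesting to know how much can be gained from order $N$ settings when the spins are binary.

## Appendix A. Error of the spectral estimator

We use the standard fact that a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Throughout, $N\to\infty$ is taken before $\alpha\to\infty$.

**The estimator.** Put $T=(I+\Sigma)^{-1}$ and $t(\lambda)=(\omega-\lambda)/(1+\omega-\lambda)$. The matrix in (15) equals $(1+\omega-J)(t(J)-T)$. Hence

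$$
N^{-1}\|T-t(J)\|_F^2\to0\quad\text{in probability}. \tag{18}
$$

In particular, the spectral law of $\Sigma$ converges to the law of $u$ under $\mu$.

Choose a smooth, compactly supported $\varphi$ with $\varphi(t(\lambda))=\lambda$ on $\operatorname{supp}\mu$, and constant near $t(\lambda)$ for each atom $\lambda$. Set $f(x)=\varphi(1/(1+x))$ for $x\ge0$. By (18) and the assumptions on the teacher, $N^{-1}\mathbb E\|f(\Sigma)-J\|_F^2\to0$. It remains to compare $f(\hat\Sigma)$ with $f(\Sigma)$.

**Truncation.** Choose $A\in[\alpha,2\alpha]$ with $\mu(u=A)=0$, and let $\Pi$ be the spectral projection of $\Sigma$ onto $[0,A]$. Since $u$ is integrable,

$$
N^{-1}\mathbb E\operatorname{rank}(I-\Pi)\to\mu(u>A)=o(1/\alpha),\qquad
N^{-1}\mathbb E\operatorname{Tr}\Pi\Sigma^2\to\int_{u\le A}u^2d\mu=o(\alpha).
$$

Replacing $\hat\Sigma$ by $\Pi\hat\Sigma\Pi$ changes $(I+\hat\Sigma)^{-1}$ by a matrix of norm at most one and rank at most $2\operatorname{rank}(I-\Pi)$. So it changes $f(\hat\Sigma)$ by $o(N/\alpha)$ in mean squared Frobenius norm. The same holds for $\Sigma$.

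**Linearisation.** Let $W=\Pi(\hat\Sigma-\Sigma)\Pi$. Given $J$, this is the mean of $M$ independent copies of a centred matrix $Y$ with $\operatorname{Tr}Y^4\le(2bN)^4$ and $\langle Y^2\rangle\preceq bN\,\Pi\Sigma$. Expanding the fourth power and using $\operatorname{Tr}(Y_1Y_2Y_1Y_2)\le\operatorname{Tr}(Y_1^2Y_2^2)$, we obtain

$$
\mathbb E\operatorname{Tr}W^4\le M^{-3}(2bN)^4+3M^{-2}(bN)^2\,\mathbb E\operatorname{Tr}\Pi\Sigma^2=o(N/\alpha).
$$

The function $f-\varphi(0)$ extends to a function on $\mathbb R$ that is square integrable together with all its derivatives. Its Fourier transform is therefore integrable against $1+\tau^2$. Duhamel's formula, applied twice to $e^{i\tau(\Pi\Sigma+W)}$, shows that $f(\Pi\Sigma+W)-f(\Pi\Sigma)$ differs from its linear term by a matrix of squared Frobenius norm $O(\operatorname{Tr}W^4)$.

**The linear term.** Work in an eigenbasis of $\Sigma$, with eigenvalues $x_k$. The linear term has entries $f[x_k,x_l]W_{kl}$, where $f[\cdot,\cdot]$ is the divided difference, a bounded continuous function. Its mean squared norm, divided by $N$, is at most

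$$
\frac NM\,\mathbb E\iint f[x,x']^2\,\pi_N(dx)\pi_N(dx'),\qquad\pi_N=\frac1N\sum_ks_k^2\,\delta_{x_k}. \tag{19}
$$

To find the limit of $\pi_N$, take $\psi$ bounded and Lipschitz, and put $B=\psi(T)-\psi(t(J))$. For every $A'>0$,

$$
\langle|Bs|^2\rangle\le A'\|B\|_F^2+\|B\|^2\operatorname{Tr}(\Sigma-A')_+ .
$$

By (16), $N^{-1}\mathbb E\operatorname{Tr}\Sigma\to\int u\,d\mu$. Together with the convergence of the spectral law, this gives $N^{-1}\mathbb E\operatorname{Tr}(\Sigma-A')_+\to\int(u-A')_+d\mu$. Using (18) and letting $A'\to\infty$, we get $\mathbb E|Bs|^2=o(N)$.

By (16) again, $\pi_N$ converges in probability to the image of the measure $u\mu$ under the map $u$. For $\lambda\ne\lambda'$ we have $f[u(\lambda),u(\lambda')]=(\omega-\lambda)(\omega-\lambda')$. The diagonal contributes nothing, because $f'$ vanishes at the images of the atoms. Hence (19) tends to $c(\omega)/\alpha$. This completes the proof of Proposition 3. ∎

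## Appendix B. The paramagnetic phase of the two Ising models

We verify (15) and (16) in cases 1 and 2 of Theorem 2. As in [1], let $V=1$ for the SK teacher and $V=\gamma/(1-\beta)$ for the Wishart teacher. In both cases $G(\omega)=\beta$ and $\beta(\omega-\bar\lambda)=1+\beta^2V$. Put $e=\sigma^\top J\sigma/N$, and let $\mathbb E_0$ average over two independent uniform spin configurations.

### B.1. Overlaps

We claim that $Z\ge \exp(-N^{0.6})\,\mathbb EZ$ with probability tending to one, and that in probability

$$
N\langle R^6\rangle\to0,\qquad\text{and, for the Wishart teacher,}\quad N\langle(e-V)^6\rangle\to0. \tag{20}
$$

Put $\tau=N^{-0.17}$, so that $N\tau^6\to0$. For (20), it suffices to show that deviations larger than $\tau$ have Gibbs probability $o(1/N)$, with probability tending to one.

*SK teacher.* For any $\psi$,

$$
\mathbb E[Z^2\langle\psi(R)\rangle]=(\mathbb EZ)^2\,\mathbb E_0\big[\psi(R)\exp(N\beta^2R^2/2)\big].
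$$

The binomial rate function is at least $R^2/2+R^4/12$, so Stirling's formula gives

$$
\mathbb E_0\exp(NR^2/2+NR^4/12)=O(\sqrt N). \tag{21}
$$

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least of order $N^{-1/2}$.

Chen and Lam [23] proved that $\operatorname{Var}\ln Z=O(\ln^2N)$ at $\beta=1$; see [24] for sharper results. Chebyshev's inequality therefore gives $\mathbb E\ln(\mathbb EZ/Z)=O(N^{1/4}\ln N)$ at $\beta=1$. This quantity has $\beta$-derivative $N\beta\,\mathbb E\langle R^2\rangle/2\ge0$, so the bound holds uniformly for $\beta\le1$.

The negative part of $\ln(\mathbb EZ/Z)$ has mean at most one. Markov's inequality thus gives $Z\ge\exp(-N^{0.3})\,\mathbb EZ$ with probability tending to one. By (21),

$$
\mathbb E\big[Z^2\langle\mathbf 1\{|R|>\tau\}\rangle\big]\le O(\sqrt N)\exp(-N^{0.32}/12)\,(\mathbb EZ)^2,
$$

and a second use of Markov's inequality proves the claim.

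*Wishart teacher.* We use a truncated second moment, as in the analysis of spiked Wishart models in [25]. Let $n=\lfloor\gamma N\rfloor$. For fixed $\sigma$, the variable $Ne$ has law $\chi^2_n$, so $\mathbb EZ=(1-\beta)^{-n/2}$. Tilting by the Boltzmann weight turns this law into $\chi_n^2/(1-\beta)$. Hence

$$
\mathbb E\big[Z\langle\mathbf 1\{|e-V|>\tau\}\rangle\big]\le\exp(-\Omega(N\tau^2))\,\mathbb EZ. \tag{22}
$$

For two configurations with overlap $R$, choose $\beta'\in[0,\beta]$ with $(1-\beta')^2-\beta'^2R^2=(1-\beta)^2$. Then

$$
\mathbb E\exp\big(\beta'N(e_1+e_2)/2\big)=(\mathbb EZ)^2,\qquad 2(1-\beta)(\beta-\beta')\le\beta^2R^2 .
$$

Consequently,

$$
\mathbb E\Big[\exp\big(\beta N(e_1+e_2)/2\big)\mathbf 1\{e_1,e_2\le V+\tau\}\Big]\le(\mathbb EZ)^2\exp(\vartheta NR^2/2), \tag{23}
$$

where $\vartheta=\beta^2(V+\tau)/(1-\beta)\to\gamma\beta^2/(1-\beta)^2<1$.

For $0\le\vartheta'<1$ we have $\mathbb E_0\exp(\vartheta' NR^2/2)\le(1-\vartheta')^{-1/2}$. So (22), (23) and the Paley–Zygmund inequality give $Z\ge\mathbb EZ/4$ with probability bounded below.

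On the convex set $\|\xi\|\le(2+\sqrt\gamma)\sqrt N$, whose probability tends to one, $\ln Z$ is $O(\sqrt N)$-Lipschitz in $\xi$. Gaussian concentration for a Lipschitz extension gives the claimed lower bound on $Z$. Since $N\tau^2=N^{0.66}$, Markov's inequality with (22) and (23) now gives (20). These estimates are unaffected by changes of order $1/N$ in $\beta$ and $\gamma$.

### B.2. Proof of (16)

The law of $(J,\sigma)$ has density $\mathbb EZ/Z$ with respect to the following planted law. The configuration $\sigma$ is uniform, $\hat\sigma=\sigma/\sqrt N$, and $J'$ is an independent teacher. In the SK and Wishart cases respectively,

$$
J=J'+\beta\hat\sigma\hat\sigma^\top,\qquad J=(I-\beta\hat\sigma\hat\sigma^\top)^{-1/2}J'(I-\beta\hat\sigma\hat\sigma^\top)^{-1/2}.
$$

By B.1, events of planted probability $\exp(-\Omega(N))$ have vanishing probability under the original law.

For non-real $z$, standard concentration gives $\hat\sigma^\top(z-J')^{-1}\hat\sigma\to G(z)$, with exponentially small deviation probabilities. By the Sherman–Morrison formula, $\hat\sigma^\top(z-J)^{-1}\hat\sigma$ tends to

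$$
\frac G{1-\beta G}\quad\text{or}\quad\frac{(1-\beta)G}{1-\beta zG},
$$

respectively. The two Stieltjes transforms satisfy $z=1/G+G$ and $z=1/G+\gamma/(1-G)$. With these relations, both limits equal $(G(z)-\beta)/(\beta(\omega-z))$. This is the Stieltjes transform of $u\mu/\beta$, which proves (16).

### B.3. Proof of (15)

The norms of the rows of the matrix in (15) are identically distributed and are $O(1+\|J\|)$. So it suffices to show that one row, labelled $0$, tends to zero in probability.

Let $h=\sum_{j\ne0}J_{0j}\sigma_j$ and $C=\langle\sigma\sigma^\top\rangle$. Up to a vector of norm at most $|J_{00}-\bar\lambda|\to0$, the row equals $Tw$, where $T=(I+\beta C)^{-1}$ and

$$
w_j=\big\langle\big((1+\beta^2V)\sigma_0-\beta h\big)\sigma_j\big\rangle-\delta_{0j}.
$$

Let $\langle\cdot\rangle_c$ be the Gibbs average without spin $0$, let $C_c$ be its correlation matrix, and put $Z_0=\langle\cosh\beta h\rangle_c\ge1$. Summing over $\sigma_0$ gives $w_0=\langle\Psi_0(h)\rangle_c/Z_0$ and $w_j=\langle\Psi_1(h)\sigma_j\rangle_c/Z_0$ for $j\neq0$, where

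$$
\Psi_1(h)=(1+\beta^2V)\sinh\beta h-\beta h\cosh\beta h,\qquad\Psi_0=\Psi_1'/\beta .
$$

Let $C'$ be $C$ with row and column $0$ deleted. Then $C'\succeq C_c/Z_0$. For a vector $x=(x_0,x')$ we have $(x'\cdot\sigma')^2\le2(x\cdot\sigma)^2+2x_0^2$, and hence $3(I+C)\succeq\operatorname{diag}(1,I+C')$. Also $T^2\preceq\beta^{-1}(I+C)^{-1}$. With two replicas, these inequalities give

$$
\frac\beta3|Tw|^2\le\Big\langle\Psi_0(h_1)\Psi_0(h_2)+\Psi_1(h_1)\Psi_1(h_2)\;\sigma^1\cdot(I+C_c)^{-1}\sigma^2\Big\rangle_c. \tag{24}
$$

Condition on the disorder of the cavity system. The fields $h_a$ are then centred Gaussian with covariance $e_{ab}=\sigma^a\cdot\Theta\sigma^b/N$. Here $\Theta=I$ for the SK teacher, and $\Theta$ is the cavity coupling matrix for the Wishart teacher. We may restrict to the event $\|\Theta\|\le\lambda_++1$. The Hermite expansion reads

$$
\mathbb E\,\Psi(h_1)\Psi(h_2)=\sum_{k\ge0}\frac{e_{12}^k}{k!}\,\mathbb E\Psi^{(k)}(h_1)\,\mathbb E\Psi^{(k)}(h_2).
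$$

The function $\Psi_0$ is even, $\Psi_1$ is odd, and

$$
\mathbb E\Psi_0(h_a)=\beta^2(V-e_{aa})\exp(\beta^2e_{aa}/2).
$$

Put $m=|e_{11}-V|+|e_{22}-V|+|e_{12}|$. The expansion is then $O(m^2)$ for $\Psi_0$ and $O(m^3)$ for $\Psi_1$. Moreover, $\langle(\sigma^1\cdot(I+C_c)^{-1}\sigma^2)^2\rangle_c\le N$. So the conditional mean of the right side of (24) is

$$
O\big(\langle m^2\rangle_c+(N\langle m^6\rangle_c)^{1/2}\big).
$$

Finally, $\langle e_{12}^6\rangle_c\le\|\Theta\|^6\langle R^6\rangle_c$, because the left side is $N^{-6}$ times the quadratic form of $\Theta^{\otimes6}$ at $\langle\sigma^{\otimes6}\rangle_c$. The cavity system is a model of the same type with $N-1$ spins, with parameters changed by $O(1/N)$ and a smaller $\beta$. Hence (20) gives $N\langle m^6\rangle_c\to0$ in probability, and (15) follows. ∎

## Appendix C. The overlap in the spin glass phase

Let $\zeta$ be the Parisi measure of the zero-field SK model. Let $\Phi(q,x)$ solve

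$$
\partial_q\Phi+\tfrac{\beta^2}2\big(\Phi_{xx}+\zeta[0,q]\,\Phi_x^2\big)=0,\qquad\Phi(1,x)=\ln\cosh x .
$$

Let $dX_q=\beta^2\zeta[0,q]\,\Phi_x(q,X_q)\,dq+\beta\,dB_q$ with $X_0=0$, where $B$ is Brownian motion. Put $\Gamma(q)=\mathbb E\,\Phi_x(q,X_q)^2$. We use the following published results.

- The limit of $N^{-1}\mathbb E\ln Z$ is convex and differentiable in $\beta$, with derivative $\beta(1-q_2)/2$. Here $q_2=\lim_N\mathbb E\langle R^2\rangle=\int q^2d\zeta$ [26, 27].
- The support of $\zeta$ contains $0$. One has $\Gamma'(q)=\beta^2\,\mathbb E\,\Phi_{xx}(q,X_q)^2$. On the support of $\zeta$, $\Gamma(q)=q$ and $\Gamma'(q)\le1$. These are Theorem 1, Proposition 3 and Theorem 5 of [28], where the law of $X$ is written through its Girsanov density.

Itô's formula gives $\frac d{dq}\mathbb E\,\Phi_{xx}(q,X_q)=-\zeta[0,q]\,\Gamma'(q)$. Since $\Phi_{xx}=1-\Phi_x^2$ at $q=1$,

$$
\Phi_{xx}(0,0)=1-\Gamma(1)+\int\big(\Gamma(1)-\Gamma(q)\big)\,\zeta(dq)=1-\int q\,d\zeta .
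$$

The inequality $\Gamma'(0)\le1$ therefore implies $\int q\,d\zeta\ge1-1/\beta$. For $\beta>1$ this mean is positive while $0\in\operatorname{supp}\zeta$, so $\zeta$ is not a point mass. Hence $q_2>(1-1/\beta)^2$, that is, $\delta(\beta)>0$.

The function $\delta$ is continuous on $(1,\infty)$, because a differentiable convex function has a continuous derivative. The Gaussian maximal inequality gives $\mathbb E\max_\sigma\sigma^\top J\sigma/2\le N\sqrt{\ln2}$, so $\beta(1-q_2)\le2\sqrt{\ln2}$. Writing

$$
\delta(\beta)=1-\frac{\beta(1-q_2)}{2-1/\beta},
$$

we obtain $\liminf_{\beta\to\infty}\delta(\beta)\ge1-\sqrt{\ln2}>0$. Thus $\delta$ is bounded below by a positive constant outside every neighbourhood of $1$. ∎
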